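# Querying Diversity: Multiperspective Query Answering via Guarded Standpoint Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Standpoint $\mathcal{EL}$ keeps conflicting perspectives in one ontology with polynomial-time standard reasoning. Its modal operators cannot relate several individuals, however, and it becomes intractable with rigid roles, nominals, or empty standpoints.

We introduce *guarded standpoint rules*, a Horn language that covers these extensions and admits modal operators on formulas with any number of free variables. We prove that entailment of *cross-standpoint queries*, built freely from atoms by $\wedge$, $\vee$, $\exists$ and both standpoint modalities, is decidable and rewritable into Datalog, hence in PTime in data complexity. In combined complexity it is 3ExpTime-complete, and 2ExpTime-complete for rules of bounded width. The latter lower bound already holds for satisfiability in Standpoint $\mathcal{EL}$ with one rigid role and one nominal. For Standpoint $\mathcal{EL}$ itself, query entailment is NP-complete, and polynomial for each fixed query. Adding a single disjunctive axiom makes it undecidable.

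## 1 Introduction

Ontologies of the same domain often disagree, and merging them tends to produce either inconsistency or very weak axioms. Standpoint logic [Gómez Álvarez and Rudolph, 2021] avoids this by recording who holds what. A standpoint $s$ denotes a set of *precisifications*, and $\Box_s\varphi$ and $\Diamond_s\varphi$ say that $\varphi$ is true in all or in some of them.

Gómez Álvarez, Rudolph and Strass [2023a] combined these operators with the description logic (DL) $\mathcal{EL}$. They proved that the resulting logic $\mathbb S_{\mathcal{EL}}$ has PTime standard reasoning. They also showed that satisfiability becomes NP-hard with empty standpoints, coNP-hard with rigid roles, and ExpTime-hard with nominals, without giving upper bounds for these extensions.

Integrating data from several perspectives needs two further things. One must be able to align relations as well as concepts, and to pose queries that join information across perspectives. Both go beyond the usual restriction to *monodic* formulas, in which a modal operator has at most one free variable in its scope.

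**Example 1 (Joint diagnosis).** Radiology ($\mathsf{Rad}$) and pathology ($\mathsf{Path}$) agree on parthood. If radiology sees a mass next to an organ, pathology considers an invasive tumour conceivable. For pathology, an invaded organ contains a lesion.

$$\begin{aligned}
&\Box_*\forall x,y\,\big(\mathit{PartOf}(x,y)\to\Box_*\mathit{PartOf}(x,y)\big)\\
&\Box_{\mathsf{Rad}}\forall x,y\,\big(\mathit{NextTo}(x,y)\wedge\mathit{Mass}(x)\to\Diamond_{\mathsf{Path}}(\mathit{Tumour}(x)\wedge\mathit{Invades}(x,y))\big)\\
&\Box_{\mathsf{Path}}\forall x,y\,\big(\mathit{Invades}(x,y)\to\exists z\,(\mathit{PartOf}(z,y)\wedge\mathit{Lesion}(z))\big)
\end{aligned}$$

Together with the record $\Diamond_{\mathsf{Rad}}\{\mathit{Mass}(a),\mathit{NextTo}(a,b)\}$, these rules entail

$$\exists x,z\,\big(\Diamond_{\mathsf{Rad}}\mathit{Mass}(x)\wedge\Box_{\mathsf{Rad}}\mathit{PartOf}(z,b)\wedge\Diamond_{\mathsf{Path}}(\mathit{Tumour}(x)\wedge\mathit{Lesion}(z))\big).$$

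The last diamond asks for *one* pathological reading that supports both findings. Two separate diamonds would not express this.

Without modalities, query answering under guarded rules is decidable because of their tree-like models [Calì et al., 2013]. Here that argument fails. Every element exists in every precisification, and each pair of the two may call for a new element, which in turn calls for new precisifications. Queries can detect the resulting dependencies.

**Example 2.** The axiom $\top\sqsubseteq\exists R.A\sqcap\Diamond_*B$ entails $\Box_*\exists x\,A(x)$ and $\exists x\,(\Diamond_*A(x)\wedge\Diamond_*B(x))$. It does not entail $\exists x\,\Diamond_*(A(x)\wedge B(x))$. A match would need an element created for a precisification that was itself created for this element.

Earlier work on standpoint logic concentrates on satisfiability and axiom entailment, for sentential fragments [Gómez Álvarez et al., 2022] and for monodic extensions of $\mathcal{EL}+$, $\mathcal{SHIQ}$ and two-variable counting logic [Gómez Álvarez et al., 2023b; Gómez Álvarez and Rudolph, 2024; 2025]. Monodicity also underlies the known results on guarded first-order modal logic [Wolter and Zakharyaschev, 2001; Artale et al., 2025].

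The closest non-monodic results concern modalised roles. With them, satisfiability in the S5 extension of $\mathcal{ALCQI}$ is 2ExpTime-complete [Artale et al., 2007], and subsumption in $\mathcal{EL}$ with qualitative probabilities is PSpace-complete [Gutiérrez-Basulto et al., 2011]. Neither result covers nominals, higher arities, or queries with joins. Bourhis et al. [2017] study the related problem of combining guardedness with cross products. We know of no previous decidability result for unrestricted positive modal queries over a standpoint DL.

After defining guarded standpoint rules and a normal form (Section 2), we prove the main result: query entailment is decidable and Datalog-rewritable (Section 3). The procedure summarises almost all precisifications by local statements. It follows individually only those that the query binds, together with their order of creation. Section 4 gives matching lower bounds and the consequences for $\mathbb S_{\mathcal{EL}}$. Section 5 shows that neither the Horn restriction nor the guards can be dropped.

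| Ontology language | Combined complexity | Data complexity |
|---|---|---|
| $\mathbb S_{\mathcal{EL}}$ | NP-complete | PTime-complete |
| $\mathbb S_{\mathcal{EL}}$ with rigid roles and nominals | 2ExpTime-complete | PTime-complete |
| Guarded standpoint rules of fixed width $\geq2$ | 2ExpTime-complete | PTime-complete |
| Guarded standpoint rules | 3ExpTime-complete | PTime-complete |
| $\mathbb S_{\mathcal{EL}}$ with one disjunctive axiom | undecidable | undecidable |

## 2 Syntax, Semantics, and Normalisation

### Syntax

A vocabulary consists of predicates, constants, and standpoint names, among them the universal standpoint $*$. There is a built-in unary predicate $\mathit{Thing}$. We write $\odot_s$ for either $\Box_s$ or $\Diamond_s$. *Bodies* $\beta$ and *heads* $\eta$ are given by

$$\begin{aligned}
\beta&::=\top\mid\bot\mid\alpha\mid x\approx c\mid\beta\wedge\beta\mid\beta\vee\beta\mid\exists\bar y\,(G\wedge\beta)\mid\odot_s\beta\\
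\eta&::=\top\mid\bot\mid\alpha\mid x\approx c\mid\eta\wedge\eta\mid\exists y\,\eta\mid\odot_s\eta.
\end{aligned}$$

Here $\alpha$ is a relational atom, $c$ is a constant, and the *guard* $G$ is an atom containing all free variables of the adjacent $\beta$.

A *guarded standpoint rule* is a sentence $\Box_s\forall\bar x\,(G\wedge\beta\to\eta)$ whose guard $G$ contains all of $\bar x$. We omit the prefix $\Box_*\forall\bar x$. A rule prefixed by $\Diamond_s$ is simulated by the prefix $\Box_v$ for a fresh $v\preceq s$.

A *dataset* is a finite set of *sharpening statements* $s\preceq s'$ and *assertions* $\odot_s t$, where $t$ is a finite set of ground atoms, read as a conjunction. A *knowledge base* $\mathcal K=(\mathcal R,\mathcal D)$ consists of a finite rule set and a dataset. Its *width* is the largest arity of a predicate or number of free variables of a subformula.

A *query* is any sentence built from $\top$, $\bot$ and relational atoms by $\wedge$, $\vee$, $\exists$ and $\odot_s$. Queries need be neither guarded nor monodic.

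Every $\mathbb S_{\mathcal{EL}}$ knowledge base translates into one of width at most 2, with $C\sqsubseteq D$ becoming $\mathit{Thing}(x)\wedge C(x)\to D(x)$. The same holds with inverse roles, role inclusions, modalised roles, nominals ($x\approx o$), and rigid roles ($R(x,y)\to\Box_*R(x,y)$).

### Semantics

A *standpoint structure* $\langle\Delta,\Pi,\sigma,\gamma\rangle$ has a non-empty domain $\Delta$ and a set $\Pi$ of precisifications. The function $\sigma$ assigns a non-empty subset of $\Pi$ to each standpoint name, with $\sigma(*)=\Pi$. Each $\gamma(\pi)$ is a first-order interpretation over $\Delta$ in which $\mathit{Thing}$ is universal and $\approx$ is equality. Constants have the same value in all precisifications, and we make no unique name assumption. The operators $\Box_s$ and $\Diamond_s$ quantify over $\sigma(s)$. Structures may be infinite.

**Query entailment:** *Given $\mathcal K$ and $q$, is $q$ true at every precisification of every model of $\mathcal K$?*

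In that case we write $\mathcal K\models q$. Unsatisfiability is the case $q=\bot$. In *data complexity*, $\mathcal R$ and $q$ are fixed, while $\mathcal D$ may contain arbitrarily many constants and standpoint names. We assume that $\mathcal D$ uses only predicates of $\mathcal R$ and $q$, since other atoms are irrelevant.

### Normalisation

**Definition 1 (Statement).** A *statement* has the form $\Diamond t$ or $t\Rightarrow\alpha$, where $t\cup\{\alpha\}$ is a finite set of ground atoms. The first holds if some precisification satisfies $t$. The second holds if every precisification satisfying $t$ satisfies $\alpha$.

**Definition 2 (Normal form).** A knowledge base in *normal form* is a pair $(\Sigma,\Gamma_0)$, where $\Gamma_0$ is a finite set of statements and $\Sigma$ is a finite set of rules of the following shapes:

- (R1) $B\to\alpha$, where $B$ is a set of atoms, one of which contains all variables of the rule if there are any;
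- (R2) $P(\bar x)\to\exists y\,Q(\bar x,y)$;
- (R3) $P(\bar x)\to\Diamond_*Q(\bar x)$;
- (R4) $P(\bar x)\to\Box_*Q(\bar x)$.

There are no built-in predicates. Standpoint names are nullary predicates, and $\sigma(s)$ is the set of precisifications satisfying $s$. The set $\Gamma_0$ contains $\emptyset\Rightarrow *$, and $\Diamond\{s\}$ for every standpoint name in use.

**Lemma 1.** *From $\mathcal K=(\mathcal R,\mathcal D)$ and $q$ one can compute in polynomial time a normal form $(\Sigma,\Gamma_0)$ and a query $q'$ such that $\mathcal K\models q$ iff $(\Sigma,\Gamma_0)\models q'$. Both $\Sigma$ and $q'$ are independent of $\mathcal D$. New predicates are at most unary or have arity at most the width of $\mathcal K$.*

*Proof.* We proceed in five steps.

*Falsity and standpoints.* Let $\mathsf S$ consist of $*$ and the standpoint names in $\mathcal R$ and $q$. Read each $s\in\mathsf S$ as a nullary predicate true exactly in $\sigma(s)$. Replace $\bot$ by a fresh nullary predicate $F$, and put $q'=\Box_*(q\vee\Diamond_*F)$. Any structure falsifying $q'$ makes $F$ false everywhere, so entailment is unaffected.

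*Bodies.* For each occurrence of a guard $G$, take a fresh atom $\hat G$ on its variables and add $G\to\Box_*\hat G$. For each occurrence of a body subformula $\beta$, take a fresh atom $B_\beta$ on its free variables. With $G$ the nearest enclosing guard, add the applicable rules among

$$\begin{gathered}
\hat G\wedge\beta\to B_\beta\quad(\beta\text{ is }\top\text{, an atom, or an equality}),\\
\hat G\wedge B_{\beta_1}\wedge B_{\beta_2}\to B_{\beta_1\wedge\beta_2},\qquad \hat G\wedge B_{\beta_i}\to B_{\beta_1\vee\beta_2},\\
G'\wedge B_\beta\to B_{\exists\bar y(G'\wedge\beta)},\qquad s\wedge B_\beta\to\Box_*B_{\Diamond_s\beta},\\
\hat G\to\Diamond_sM,\qquad M\wedge B_\beta\to\Box_*B_{\Box_s\beta}.
\end{gathered}$$

In the last line, $M$ is a fresh atom on the free variables of $\beta$. Replace each original rule by $G\wedge s\wedge B_\beta\to\eta$.

In a model of the new rules, induction on $\beta$ shows that $\beta$ implies $B_\beta$ in all precisifications, for every assignment under which the enclosing guard holds somewhere. So the original rules hold.

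Conversely, a model of the original rules is expanded by making $\hat G$ universal, interpreting $B_\beta$ as $\beta$, and interpreting $M$ as $\beta\to\Box_s\beta$. Then $\Diamond_sM$ holds: either $\beta$ fails somewhere in $\sigma(s)$, or any member of $\sigma(s)$ will do. This is the drinker principle [Smullyan, 1978].

*Heads.* Take a fresh atom $H_\eta$ for each occurrence of a head subformula, and replace each head $\eta$ by $H_\eta$. Add $H_\eta\to\eta$ for atoms and equalities, $H_{\eta_1\wedge\eta_2}\to H_{\eta_i}$, and $H_{\exists y\eta}\to\exists y\,H_\eta$ (after dropping vacuous quantifiers). For $\Diamond_s\eta$, add $H_{\Diamond_s\eta}\to\Diamond_*H$, $H\to s$ and $H\to H_\eta$ with $H$ fresh. For $\Box_s\eta$, add $H_{\Box_s\eta}\to\Box_*H$ and $H\wedge s\to H_\eta$.

These rules entail $H_\eta\to\eta$. They are satisfied by interpreting $H_\eta$ as $\eta$, and $H$ as $s\wedge\eta$ or $s\to\eta$, respectively.

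*Built-ins.* Let $\mathsf C$ be the set of constants of $\mathcal R$ and $q$, adding one if there are none. Treat $\mathit{Thing}$ as an ordinary predicate and replace $x\approx c$ by $E_c(x)$. For all $c\in\mathsf C$, all predicates $P$ (old and new) and all positions $i$, add

$$\begin{gathered}
\to E_c(c),\qquad E_c(x)\to\Box_*E_c(x),\qquad P(\bar x)\wedge E_c(x_i)\to P(\bar x[x_i/c]),\\
P(\bar x)\to\mathit{Thing}(x_i),\qquad \mathit{Thing}(x)\to\Box_*\mathit{Thing}(x).
\end{gathered}$$

These rules hold under the intended reading. Conversely, take a countermodel for the new rules and discard the elements outside $\mathit{Thing}$, which occur in no true atom. The rules make "$E_d(c)$ holds" an equivalence relation on $\mathsf C$. For each element $e$, they also force all $c$ with $E_c(e)$ into one class. Let $h(e)$ be the value of a fixed representative of that class, or $e$ if there is no such $c$.

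Then $h$ is idempotent and preserves true atoms. Restrict the structure to the image of $h$, interpreting each constant $a$ as $h(a)$. Now the built-ins have their intended meaning. Every atom true of $h(c)$, for $c\in\mathsf C$, was also true of $c$. Hence bodies and queries transfer from the smaller structure to the larger one, while $h$ transfers heads and assertions back. The smaller structure is thus a countermodel.

*Data.* Let $\preceq^*$ be the least preorder that contains the sharpening statements and has $*$ on top. For each standpoint name $u$ in $\mathsf S$ or $\mathcal D$, put

$$t_u=\{s\in\mathsf S\mid u\preceq^*s\}\cup\bigcup\{t\mid\Box_vt\in\mathcal D,\ u\preceq^*v\}.$$

Let $\Gamma_0$ contain all $\Diamond t_u$, all $\Diamond(t_u\cup t)$ with $\Diamond_ut\in\mathcal D$, all $\{s\}\Rightarrow\alpha$ with $s\in\mathsf S$ and $\alpha\in t_s$, and the statements required by Definition 2. Models of $\mathcal D$ satisfy $\Gamma_0$. A model of $\Gamma_0$ satisfies $\mathcal D$ once $\sigma(u)$ is defined as the set of precisifications satisfying $t_u$, and this leaves $\sigma$ unchanged on $\mathsf S$. ∎

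## 3 A Decision Procedure for Query Entailment

Fix $(\Sigma,\Gamma_0)$ in normal form and a query $q$ that starts with $\Box_*$. Let $\mathsf C$ be the non-empty set of constants of $\Sigma$ and $q$, and let $r\geq1$ bound the arities in the knowledge base. (Query atoms whose predicate is absent from the original knowledge base are replaced by $\bot$ before normalisation.)

A *bag* is a finite set $X\supseteq\mathsf C$ of constants, which we also call *elements*. It is *small* if $|X\setminus\mathsf C|\leq r$. A statement or set of atoms is small if it is over a small bag. We write $\cdot|_X$ for restriction to the atoms or statements over $X$.

**Definition 3 (Profile, Trigger).** A *profile* is a set $\Gamma$ of statements over a given bag. By $\mathrm{cl}_\Gamma(t)$ we denote the least superset of $t$ that is closed under the implications in $\Gamma$ and the rules (R1).

A *trigger* of $\Gamma$ is a triple $\tau=(\rho,\bar a,t)$, where $\rho$ is a rule $P(\bar x)\to\exists y\,Q(\bar x,y)$ of $\Sigma$, and $t$ is a set of atoms over the *interface* $I=\mathsf C\cup\bar a$ with $P(\bar a)\in t$ and $\Diamond t\in\Gamma$. For a fresh element $e$, put

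$$\alpha_\tau=Q(\bar a,e),\qquad\Gamma_\tau=\Gamma|_I\cup\{\Diamond(t\cup\{\alpha_\tau\})\}.$$

This is a profile over the small bag $I\cup\{e\}$.

### Saturation

The first phase adapts the saturation of guarded rules [Calì et al., 2013; Gottlob et al., 2014] to statements. Implications under a box also occur, for single concepts, in the calculus of Gómez Álvarez et al. [2023b].

We keep a table with an entry $\mathrm{sat}(\Theta)$, initially $\Theta$, for every profile $\Theta$ over a bag $\mathsf C\cup\{1,\dots,j\}$ with $j\leq r$. There is one further entry for $\Gamma_0$, whose bag consists of its constants and $\mathsf C$. To look up $\Gamma_\tau$, we number the elements of $\bar a,e$ outside $\mathsf C$ by first occurrence, and undo this renaming afterwards. Each entry $\Gamma$ is extended, within its bag, by the following rules.

- (S1) If $t\cup\{\alpha\}$ is small and $\alpha\in\mathrm{cl}_\Gamma(t)$, add $t\Rightarrow\alpha$.
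- (S2) If $\Diamond t\in\Gamma$ and $t'\subseteq\mathrm{cl}_\Gamma(t)$ is small, add $\Diamond t'$.
- (S3) If $\Diamond\{P(\bar a)\}\in\Gamma$ and $\Sigma$ contains $P(\bar x)\to\Diamond_*Q(\bar x)$, add $\Diamond\{Q(\bar a)\}$.
- (S4) If $\Diamond\{P(\bar a)\}\in\Gamma$ and $\Sigma$ contains $P(\bar x)\to\Box_*Q(\bar x)$, add $\emptyset\Rightarrow Q(\bar a)$.
- (S5) If $\tau=(\rho,\bar a,t)$ is a trigger of $\Gamma$ and $\Gamma'=\mathrm{sat}(\Gamma_\tau)$, add $\Gamma'|_I$. Also add $t\Rightarrow\alpha$ for every $\alpha\in\mathrm{cl}_{\Gamma'}(t\cup\{\alpha_\tau\})|_I$.

We apply the rules exhaustively, first to the small entries, which do not depend on $\Gamma_0$, and then to the entry for $\Gamma_0$.

**Lemma 2.** *In a model of $\Sigma$, under any interpretation of the elements outside $\mathsf C$, if $\Theta$ holds then so does $\mathrm{sat}(\Theta)$.*

*Proof.* We use induction on rule applications, for all entries simultaneously. Only (S5) needs an argument. Suppose $\Gamma$ holds, and let $\pi$ be any precisification satisfying $t$. There is at least one. Interpret $e$ as a witness for $\rho$ at $\pi$. Then $\Gamma_\tau$ holds, and hence so does $\Gamma'$. Thus $\Gamma'|_I$ holds and $\pi$ satisfies $\mathrm{cl}_{\Gamma'}(t\cup\{\alpha_\tau\})|_I$. Neither conclusion mentions $e$. ∎

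### Scenarios and Witnesses

Profiles do not say whether facts about distant elements hold in the same precisification. The next structure records this for selected precisifications, called worlds.

**Definition 4 (Scenario).** A *scenario over* a profile $\Gamma$ consists of a tree, whose nodes $n$ carry a bag $X_n$ and a profile $\Gamma_n$, and a set of *worlds*. It is built from a single root with profile $\Gamma$ by a finite sequence of the following steps.

- (W) For a node $n$ and $\Diamond t\in\Gamma_n$, create a world with *home* $n$ and *seed* $t$.
- (E) For a node $n$ and a trigger $\tau=(\rho,\bar a,t)$ of $\Gamma_n$, create a new element $e$ and a child of $n$ with bag $I\cup\{e\}$ and profile $\mathrm{sat}(\Gamma_\tau)$. The child may be declared *sponsored* by one existing world $w$, provided that $\mathrm{tp}(w,n)|_I=t$.

The *type* $\mathrm{tp}(w,n)$ is defined by moving away from the home of $w$. At the home $n$, it is the $\mathrm{cl}_{\Gamma_n}$-closure of the seed. If $m'$ follows $m$ on a simple path from the home, then

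$$\mathrm{tp}(w,m')=\mathrm{cl}_{\Gamma_{m'}}\big(\mathrm{tp}(w,m)|_{X_m\cap X_{m'}}\cup A\big),$$

where $A=\{\alpha_\tau\}$ if $m'$ is a child of $m$ created by $\tau$ and sponsored by $w$, and $A=\emptyset$ otherwise. An atom *holds in* $w$ if it belongs to some $\mathrm{tp}(w,n)$.

Later steps never change existing types. The home of a world is older than the nodes it sponsors, so paths from the home enter these nodes from their parents.

**Lemma 3.** *In a scenario over $\mathrm{sat}(\Gamma_0)$, the following hold for all worlds $w$ and nodes $n$.*

1. *An atom over $X_n$ holds in $w$ iff it belongs to $\mathrm{tp}(w,n)$.*
2. *If $t\subseteq\mathrm{tp}(w,n)$ is small, then $\Diamond t\in\Gamma_n$.*

*Proof.* All profiles in the scenario are closed under (S1)–(S5). Let $m'$ follow $m$ on a path from the home of $w$, and put $I=X_m\cap X_{m'}$ and $t=\mathrm{tp}(w,m)|_I$. We have $\Gamma_m|_I=\Gamma_{m'}|_I$, since a child inherits its parent's statements over $I$ and (S5) gives the converse.

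For (1), let $\alpha\in\mathrm{tp}(w,m')|_I$. If $A=\emptyset$, then (S1) puts $t\Rightarrow\alpha$ into $\Gamma_{m'}$, and hence into $\Gamma_m$. Otherwise $t$ is the set in the trigger of $m'$, and (S5) puts $t\Rightarrow\alpha$ into $\Gamma_m$. In both cases $\alpha\in\mathrm{tp}(w,m)$. So adjacent types agree on their common elements. The nodes containing any given set of elements form a connected subtree, which yields (1).

Claim (2) holds at the home by (S2). If it holds at $m$, then $\Diamond(t\cup A)\in\Gamma_{m'}$, either because the profiles agree on $I$ or by the definition of $\Gamma_\tau$. By (S2), it then holds at $m'$. ∎

We now make the precisifications in $q$ explicit. Each $\Diamond_s$ becomes a quantifier $\exists u$ with an additional conjunct $s@u$. Each $\Box_s$ becomes $\forall u\in\sigma(s)$. Each atom $\alpha$ becomes $\alpha@u$, where $u$ belongs to the nearest enclosing modality. As all ranges are non-empty, the result has a prenex form

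$$\mathsf Q_1v_1\dots\mathsf Q_kv_k\,\psi,$$

where $\psi$ is a positive Boolean combination of expressions $\alpha@u$. Only precisification variables can be universally quantified.

**Definition 5 (Witness).** A *witness over* $\Gamma$ is a scenario over $\Gamma$ with an assignment $\mu$ of elements and worlds to $v_1,\dots,v_k$ such that:

1. $\psi$ is true when $\alpha@u$ is read as "$\mu(\alpha)$ holds in $\mu(u)$";
2. for each quantifier $\forall u\in\sigma(s)$, the world $\mu(u)$ has the root as its home, has seed $\{s\}$, and is created strictly after the values of all variables preceding $u$.

A node is *marked* if it is a home or was created with a value of $\mu$. A witness is *pruned* if every world is a value of $\mu$ and every leaf other than the root is marked.

A pruned witness has at most $k$ worlds and at most $k$ leaves.

### Correctness and Termination

**Theorem 4 (Soundness).** *If $(\Sigma,\Gamma)$ is in normal form and there is a witness over $\Gamma$, then $(\Sigma,\Gamma)\models q$.*

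*Proof.* Fix a model. We replay the steps of the scenario and define a map $g$ from its elements and worlds into the model. We maintain three invariants:

- every $\Gamma_n$ holds under $g$;
- $g(w)$ satisfies the seed of $w$;
- $g(w)$ satisfies $\alpha_\tau$ whenever $w$ sponsors a node created by $\tau$.

By induction along paths, they imply that $g(w)$ satisfies every $\mathrm{tp}(w,n)$.

In a step (W), let $g(w)$ be any precisification satisfying the seed. In a step (E), take a precisification satisfying $t$, namely $g(w)$ if $w$ is the sponsor. Let $g(e)$ be a witness for $\rho$ there. Then $\Gamma_\tau$ holds, and Lemma 2 gives the profile of the child.

This describes a winning strategy for the verifier in the evaluation game of the prenex form. When the world $\mu(u)$ of a quantifier $\forall u\in\sigma(s)$ is about to be created, $g(\mu(v))$ is already defined for all earlier variables $v$. The verifier plays these values for the pending existential ones. The opponent's reply satisfies the seed $\{s\}$, so it can serve as $g(\mu(u))$. After the last step, the remaining variables are played in the same way, and $\psi$ is true. ∎

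**Theorem 5 (Completeness).** *If $(\Sigma,\Gamma_0)\models q$, then there is a pruned witness over $\mathrm{sat}(\Gamma_0)$.*

*Proof.* A step that is possible remains possible. So there is an infinite sequence of steps in which each step that ever becomes possible is taken infinitely often. Its elements and worlds form a structure $\mathfrak U$. Using Lemma 3, we check that $\mathfrak U$ is a model.

- For (R1), an instance whose body holds in $w$ lies within the bag of a node containing its guard, or within the root bag if it has no variables. The type at this node contains the body and is closed under the rule.
- For (R2), let $P(\bar a)\in\mathrm{tp}(w,n)$. Then $\mathrm{tp}(w,n)|_{\mathsf C\cup\bar a}$ determines a trigger, for which $w$ eventually sponsors a child.
- For (R3) and (R4), let $P(\bar a)\in\mathrm{tp}(w,n)$, so that $\Diamond\{P(\bar a)\}\in\Gamma_n$. In the first case, (S3) yields a world with seed $\{Q(\bar a)\}$. In the second, (S4) puts $Q(\bar a)$ into all types at $n$.
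- The diamonds of $\Gamma_0$ are seeds of worlds, and all root types are closed under its implications.

Hence $\mathfrak U$ satisfies $q$. Play against a winning strategy of the verifier, answering each $\forall u\in\sigma(s)$ with a world that has the root as home, has seed $\{s\}$, and is younger than all values chosen so far. The resulting assignment $\mu$ makes $\psi$ true after finitely many steps, which gives a witness.

To prune it, delete all worlds that are not values of $\mu$, and leave the nodes they sponsored without a sponsor. Then delete all non-root nodes with no marked node in their subtree. The remaining types are unchanged. If $\mu(\alpha)$ was in $\mathrm{tp}(w,n)$, its elements were created on the branch leading to $n$. The lowest node creating one of them, or else the root, contains them all and is kept. By Lemma 3, its type contains $\mu(\alpha)$. ∎

By Lemma 2 and these two theorems, $(\Sigma,\Gamma_0)\models q$ iff a pruned witness over $\mathrm{sat}(\Gamma_0)$ exists.

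**Theorem 6.** *Query entailment for normal forms is decidable in time $2^{2^{N^{O(r)}}}$, where $N$ is the size of the input.*

*Proof.* There are $a=N^{O(r)}$ atoms over any bag, including the root bag, and hence at most $(a+1)2^a$ statements. The table has $2^{2^{O(a)}}$ entries, which only grow. Saturation therefore meets the time bound.

To search for a pruned witness, try all choices of worlds $w_1,\dots,w_m$ with $m\leq k$, listed in order of creation. Also try all values of $\mu$ on precisification variables, and all sets $\Psi$ of expressions $\alpha@u$ whose truth makes $\psi$ true.

Call the number of worlds created before a node its *level*. The requirements on the order of steps amount to the following conditions.

- The root has level 0, and levels do not decrease towards the leaves.
- The home of $w_i$ has level less than $i$. Nodes sponsored by $w_i$ have level at least $i$.
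- If $u$ is universal and $\mu(u)=w_i$, then each earlier variable is mapped to some $w_j$ with $j<i$ or to an element created at a level less than $i$.

These conditions are clearly necessary. They are also sufficient: create the nodes of level 0 top-down, then $w_1$, then the nodes of level 1, and so on.

After renaming non-root bags as in the table, label each node with:

- its profile, trigger, sponsor and level;
- its $m$ types, and the seeds of the worlds that have their home there;
- the restriction of $\mu$ to the variables with a value in its bag;
- the sets of worlds whose home lies in its subtree, of variables whose value is created in its subtree, and of members of $\Psi$ verified in its subtree.

Here the elements of the root bag count as created at the root. Every requirement on a witness now relates the label of a node to those of its at most $k$ children. In particular, the location of a home determines the direction in which the equation for types is checked on each edge. The recorded sets ensure that each home and each value is chosen exactly once and that all of $\Psi$ is verified.

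There are $L=2^{2^{N^{O(r)}}}$ labels. The labels that admit a finite correctly labelled subtree can be computed bottom-up in time $L^{O(k)}$, which is within the bound. It remains to check whether a root label is among them. ∎

### Rewriting into Datalog

A world can propagate information through the entire dataset. Once this propagation is summarised by statements, however, a witness needs only boundedly many constants.

We store a dataset relationally. Sharpening statements form a binary relation. Each assertion has an identifier, which is stored with its operator and is an extra argument of its atoms.

**Theorem 7.** *From a finite set $\mathcal R$ of guarded standpoint rules and a query $q$, one can compute a Datalog program that derives its goal on a dataset $\mathcal D$ iff $(\mathcal R,\mathcal D)\models q$.*

*Proof.* Apply Lemma 1 and put $\Gamma=\mathrm{sat}(\Gamma_0)$. For a bag $Y$ contained in the root bag, let $\Gamma^Y$ consist of the following statements over $Y$:

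- all $t\Rightarrow\alpha$ with $\alpha\in\mathrm{cl}_\Gamma(t)$;
- all $\Diamond t'$ with $t'\subseteq\mathrm{cl}_\Gamma(t)$ for some $\Diamond t\in\Gamma$.

We claim that $(\Sigma,\Gamma_0)\models q$ implies $(\Sigma,\Gamma^Y)\models q$ for some $Y$ with $|Y\setminus\mathsf C|\leq kr$.

Take a pruned witness over $\Gamma$. Let $Y$ consist of $\mathsf C$, the root elements that are values of $\mu$, and the interfaces of the children of the root. Each such element or child is accounted for by a different variable, which gives the size bound.

For $t$ over $Y$, we have $\mathrm{cl}_{\Gamma^Y}(t)=\mathrm{cl}_\Gamma(t)|_Y$. By (S1) and (S2), $\Gamma^Y$ and $\Gamma$ agree on every small bag within $Y$. Replace the root profile by $\Gamma^Y$, and replace each root seed $t$ that is not over $Y$ by $\mathrm{cl}_\Gamma(t)|_Y$. This restricts the root types to $Y$ and changes nothing at other nodes. We obtain a witness over $\Gamma^Y$, and Theorem 4 proves the claim.

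The program has a predicate for each statement over $\mathsf C$ and $(k+1)r$ variables, with these variables as arguments. It has trivial rules identifying atoms that denote the same statement. It also has all instances, within this number of variables, of the following inferences.

1. Infer $t\Rightarrow\alpha$ if $\alpha\in t$ or if $t\to\alpha$ is an instance of a rule (R1).
2. Given $t\Rightarrow\alpha'$ for all $\alpha'\in t'$, infer $t\Rightarrow\alpha$ from $t'\Rightarrow\alpha$, and infer $\Diamond t'$ from $\Diamond t$.
3. Apply (S3), (S4) or (S5). For (S5), the premises are the statements over the interface, and the conclusions are read off the finished small entries.
4. Infer the goal from $\Theta$ whenever $(\Sigma,\Theta)$ is in normal form and entails $q$. This condition is decidable by Theorem 6.

Variables not bound by a premise range over all constants of $\mathcal D$ and $\mathsf C$. Further rules compute $\Gamma_0$ from $\mathcal D$, which only requires reachability. The diamonds of $\Gamma_0$ may be large, so they are stored atom by atom under identifiers. The program closes these sets under the derived implications and infers $\Diamond t'$ for their subsets within the variable bound.

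All rules are sound, even when several variables have the same value. For completeness, observe that each step in computing a closure uses a small implication or a small instance of (R1). If $t$ involves at most $kr$ elements outside $\mathsf C$, inferences 1 and 2 therefore simulate the computation of $\mathrm{cl}(t)$ within the variable bound. By induction on the saturation of $\Gamma_0$, the program derives all small statements of $\Gamma$. It then derives all of $\Gamma^Y$ for each $Y$ as in the claim, and inference 4 applies. ∎

## 4 Standpoint $\mathcal{EL}$ and Its Extensions

Recall that $\mathbb S_{\mathcal{EL}}$ concepts are built from $\top$, $\bot$ and concept names by $\sqcap$, $\exists R$ and $\odot_s$. Knowledge bases consist of sharpening statements and of modalised inclusions and assertions.

### Queries over Standpoint $\mathcal{EL}$

Cross-standpoint queries over $\mathbb S_{\mathcal{EL}}$ have the same complexity as ordinary conjunctive queries over $\mathcal{EL}$ [Rosati, 2007]. We use the theorem that satisfiability and axiom entailment in $\mathbb S_{\mathcal{EL}}$ are in PTime [Gómez Álvarez et al., 2023a].

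**Theorem 8.** *Query entailment over $\mathbb S_{\mathcal{EL}}$ knowledge bases is NP-complete. For each fixed query, it is decidable in time polynomial in the size of the whole knowledge base.*

*Proof.* NP-hardness is inherited from conjunctive query evaluation. For the upper bounds, we may assume that $\mathcal K$ is satisfiable, has only boxed axioms, and mentions an individual and all symbols of $q$. By a *concept* we mean $\top$ or a subconcept of $\mathcal K$. We use a lighter form of scenario.

The elements of the root are the individuals. Every other node $n$ is a single element and has a *kind* $(s,B)$. Put $\mathcal K_n=\mathcal K$ at the root and $\mathcal K_n=\mathcal K\cup\{\Diamond_sB(n)\}$ elsewhere. Each world $w$ has a standpoint $\mathrm{st}(w)$, and $s$ holds in $w$ iff $\mathrm{st}(w)\preceq^*s$. For an element $e$ of $n$, the steps are as follows.

- (W) If $\mathcal K_n\models\Diamond_sA(e)$, create a world with standpoint $s$, home $n$ and seed $A(e)$.
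- (E) If $\mathcal K_n\models\Diamond_s(\exists R.B)(e)$, create a child $n'$ of kind $(s,B)$. A world $w$ with $\mathrm{st}(w)=s$ and $(\exists R.B)(e)\in\mathrm{tp}(w,n)$ may sponsor it. In that case $R(e,n')$ holds in $w$.

The only other role atoms holding in $w$ are those asserted for a standpoint above $\mathrm{st}(w)$.

Let $\varphi$ be the seed if $n$ is the home of $w$, let it be $B(n)$ if $w$ sponsors $n$ of kind $(s,B)$, and let it be $\top$ otherwise. Define $\mathrm{tp}(w,n)$ as the set of concept assertions $D(e)$ about elements of $n$ with

$$\mathcal K_n\models\Box_{\mathrm{st}(w)}(\varphi\to D(e)).$$

This is testable in polynomial time: add $v\preceq\mathrm{st}(w)$ and $\Box_v\varphi$ for a fresh $v$, and ask for $\Box_vD(e)$. Witnesses are defined as before, except that $\forall u\in\sigma(s)$ is assigned a root world with standpoint $s$ and a seed $\top(e)$.

The replay in Theorem 4 proves soundness, with the invariants that each $\mathcal K_n$ holds and that $g(w)\in\sigma(\mathrm{st}(w))$ satisfies each $\varphi$ and each role atom of $w$. It also shows that every $\mathcal K_n$ is satisfiable.

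For completeness, form the limit structure of Theorem 5. We show by induction on $D$ that $e$ satisfies $D$ in $w$ iff $D(e)\in\mathrm{tp}(w,n)$. Note that $\mathcal K_n\models\Diamond_{\mathrm{st}(w)}\varphi$ always holds. In particular, no type contains $\bot(e)$. Names, $\top$ and conjunctions are immediate.

*Existential restrictions.* If $(\exists R.B)(e)$ is in the type, a sponsored child provides a successor. Conversely, suppose that an $R$-successor of $e$ has $B$ in its type. For an asserted edge, the claim follows from the definition of root types. For a sponsored child of kind $(s,B')$, we have $\mathcal K\models\Box_s[B'\sqsubseteq B]$, because the child is a fresh individual. Since $(\exists R.B')(e)$ is in the type, so is $(\exists R.B)(e)$.

*Modalised concepts.* Their truth does not depend on the precisification, so $(\odot_sA)(e)$ is in the type iff $\mathcal K_n$ entails it. An entailed diamond is witnessed by a step (W). Conversely, if $A(e)\in\mathrm{tp}(w',n)$ with $\mathrm{st}(w')\preceq^*s$, then $\Diamond_sA(e)$ is entailed. An entailed box puts $A(e)$ into all such types. Conversely, if $A(e)$ is in all of them, then the world with home $n$, standpoint $s$ and seed $\top(e)$ shows that $\Box_sA(e)$ is entailed.

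Types respect the axioms of $\mathcal K$, so the limit is a model. As in Theorem 5, we obtain a pruned witness.

The types at an unmarked non-root node depend only on its kind and sponsor. If two nodes on a path of unmarked, non-root, non-branching nodes agree in both, attach the child of the lower one to the upper one and delete the part between. The result is still a witness. There are polynomially many kinds, so some witness has polynomial size. This gives membership in NP.

For fixed $q$, try all standpoints for the at most $k$ worlds. Then use the bottom-up search of Theorem 6, with kinds in place of profiles and with types omitted. There are only polynomially many labels. ∎

### Rigid Roles and Nominals

The lower bounds combine two known ideas. Artale et al. [2007] use auxiliary worlds carrying counters to connect distant tape cells. Gómez Álvarez et al. [2023a] use a nominal to send information against the direction of a role. Together, these devices need no disjunction.

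**Theorem 9.** *Satisfiability is 2ExpTime-hard for $\mathbb S_{\mathcal{EL}}$ with one rigid role and one nominal, and 3ExpTime-hard for guarded standpoint rules. Only the standpoint $*$ is needed.*

*Proof.* Take an alternating Turing machine with transitions numbered 0 and 1 for each state and symbol. It starts on the empty tape and stays within $N-1$ cells, where $N=2^\ell-2$ and $\ell\geq3$. With the machine and a unary number $h$ as input, acceptance is 2ExpTime-hard for $\ell=h$ and 3ExpTime-hard for $\ell=2^h-1$ [Chandra et al., 1981].

*The computation tree.* Letters are $\#$, tape symbols, and head letters $(p,a,d)$, where $p$ is a state and $d$ selects the next transition. We label each $v\in\{0,1\}^*$, writing $d$ for its last bit.

- Depths 0 and $N$ get $\#$.
- Depth 1 gets the initial head letter with choice $d$.
- Depths $2,\dots,N-1$ get the blank.
- A deeper node gets $f(a,b,c,d)$, where $a,b,c$ label its ancestors at distances $N+1$, $N$ and $N-1$.

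The function $f$ gives the next content of a cell $b$ with neighbours $a$ and $c$. It preserves $\#$, and it stores $d$ if the result is a head letter. Every branch thus spells a computation.

The *winning* nodes form the least set containing each node with an accepting head letter, each node with a winning child whose letter is not a universal head letter, and each node with two winning children whose letters are universal head letters. The machine accepts iff the root wins.

*The axioms.* Fix a deterministic automaton, with initial state $p_0$ and transition function $\delta$, that reads an $\ell$-bit number from its least significant bit. Its state $p$ determines a value $\mathrm{carry}(p)$, which is 1 iff all bits read so far are 1. After $\ell$ bits, it also determines which set $J(p)$ among $\{0\}$, $\{1\}$, $[2,N-2]$, $\{N-1\}$, $\{N\}$, $\{N+1\}$ contains the number. It suffices to remember the first two bits and whether the others are all 0 or all 1, so the automaton has constant size.

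Let $R$ be rigid, and write ${!F}$ for $\exists U.(\{o\}\sqcap F)$. The following axioms, for $i<\ell$ and $b\in\{0,1\}$, generate the tree. They give each node a precisification in which its ancestors count their distance from it.

$$\begin{gathered}
\top\sqsubseteq\exists R.\Box_*D_0\sqcap\exists R.\Box_*D_1\sqcap\exists U.\{o\}\sqcap\Diamond_*(M\sqcap\mathit{Cnt})\\
M\sqsubseteq B^0_i\qquad\mathit{Cnt}\sqsubseteq S_{p_0,0}\qquad S_{p,i}\sqcap B_i^b\sqsubseteq S_{\delta(p,b),i+1}\\
S_{p,\ell}\sqsubseteq Z_{J(p)}\qquad S_{p,\ell}\sqsubseteq\mathit{Go}\quad\text{if }\mathrm{carry}(p)=0\\
\exists R.(\mathit{Go}\sqcap S_{p,i}\sqcap B_i^b)\sqsubseteq\mathit{Cnt}\sqcap B_i^{b\oplus\mathrm{carry}(p)}
\end{gathered}$$

The ancestors report through $o$, and the node computes its letter:

$$\begin{gathered}
\{o\}\sqcap Z_J\sqsubseteq{!F_J}\qquad L_a\sqcap Z_J\sqsubseteq{!F_{J,a}}\\
M\sqcap D_d\sqcap{!F_{\{N+1\},a}}\sqcap{!F_{\{N\},b}}\sqcap{!F_{\{N-1\},c}}\sqsubseteq\Box_*L_{f(a,b,c,d)}.
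\end{gathered}$$

For $J\neq\{N+1\}$, we add $M\sqcap{!F_J}\sqsubseteq\Box_*L_a$, where $a$ is the letter prescribed for depths in $J$. For $J=\{1\}$ there are two such axioms, each with its $D_d$ as a further conjunct.

Finally, we add $\{o\}\sqcap W\sqsubseteq\bot$ and the axioms

- $L_a\sqsubseteq W$ for accepting head letters $a$;
- $\exists R.(W\sqcap L_a)\sqsubseteq W$ for all $a$ other than universal head letters;
- $\exists R.(W\sqcap L_{(p,a,0)})\sqcap\exists R.(W\sqcap L_{(p,a,1)})\sqsubseteq W$ for universal states $p$.

*Correctness.* Given a model, map the tree into it along $R$, starting at $o$ and respecting $D_0$ and $D_1$. For each $v$, choose a precisification $\pi_v$ in which its image satisfies $M\sqcap\mathit{Cnt}$. By induction on $j\leq N+1$, the ancestor at distance $j$ carries the bits of $j$ in $\pi_v$. Each ${!F}$ holds of all elements of a precisification or of none. By induction on depth, the image of each node therefore satisfies $\Box_*L_a$ for its letter $a$. All winning nodes then satisfy $W$, so the root does not win.

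If the root does not win, take the tree as the domain, with $o$ as its root and one precisification $\pi_v$ per node. Interpret $R$, $D_d$, $L_a$ and $W$ everywhere by children, last bits, letters and winning nodes, and let $U$ point to $o$. In $\pi_v$, let $M=\{v\}$. Give the counter concepts their intended values on $v$ and its ancestors up to distance $N+1$, and leave them empty elsewhere. Let $o$ carry exactly the flags these nodes report. All axioms hold.

For $\ell=h$, the TBox has polynomial size, which proves the first claim.

*Higher arity.* For $\ell=2^h-1$, write the indices $0,\dots,\ell$ as $h$-tuples of constants $0,1$ and make them arguments of predicates $B^b$ and $S_p$. The rules

$$\begin{gathered}
R(x,y)\to G_0(x,y,\bar0),\qquad G_0(x,y,\bar z)\to G_0(x,y,\bar z[z_j/1]),\\
G_0(x,y,\bar z',0,\bar1)\to G(x,y,\bar z',0,\bar1,\bar z',1,\bar0),
\end{gathered}$$

for all $j$ and all lengths of $\bar z'$ below $h$, derive $G(x,y,i,i+1)$ for each $R$-edge and each $i<\ell$. Every element has an $R$-successor, so each family of axioms indexed by $i$ becomes a single rule guarded by $G$. The size is again polynomial. The same correctness proof applies, with $0$ and $1$ denoting distinct nodes in the constructed model. ∎

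Lemma 1 and Theorems 6, 7 and 9, together with the PTime-hardness of $\mathcal{EL}$ in data complexity [Calvanese et al., 2013], give the main classification.

**Corollary 10.** *Query entailment under guarded standpoint rules is 3ExpTime-complete. It is 2ExpTime-complete for each fixed width of at least 2, and for $\mathbb S_{\mathcal{EL}}$ with rigid roles and nominals. In all these cases it is PTime-complete in data complexity.*

### Empty Standpoints

**Proposition 11.** *Corollary 10 remains true if standpoints other than $*$ may be empty.*

*Proof.* The lower bounds use only $*$. For the upper bounds, first add $\Diamond_v\emptyset$ for each fresh $v$ that simulates a diamond in front of a rule. Then consider each candidate $E\subseteq\mathsf S\setminus\{*\}$ for the set of empty standpoints in $\mathsf S$.

Call a name *forced* if it lies $\preceq^*$-above a name in $\mathsf S\setminus E$ or above the name in a diamond assertion. Discard $E$ if it contains a forced name. Otherwise, replace $\Diamond_s\varphi$ by $\bot$ and $\Box_s\varphi$ by $\top$ for $s\in E$ in the rules and the query. Delete all data mentioning unforced names.

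A countermodel with the given $E$ interprets all forced names as non-empty, so it yields an ordinary countermodel for the reduced problem. Conversely, the latter yields the former by making all unforced names empty. There are exponentially many sets $E$, and constantly many in data complexity. ∎

### Inverse Roles

With inverse roles, diamonds can replace disjunction in consistency checking exactly when Datalog can. We rely on two published results.

- For every $\mathcal{ALCI}$ TBox $\mathcal T$ and finite signature $\Omega$, there is a finite structure $\mathfrak B$ such that an $\Omega$-ABox is consistent with $\mathcal T$ iff it maps homomorphically to $\mathfrak B$ [Bienvenu et al., 2014].
- If a Datalog program recognises the structures that do not map to $\mathfrak B$, then singleton arc consistency rejects all of them [Kozik, 2016, Corollary 3.1].

Singleton arc consistency repeatedly removes a value $b$ for an element $x$ if arc consistency fails after fixing $x$ to $b$. It rejects when some element has no value left. We run each such test in its own precisification, much as in flag-and-check queries [Rudolph and Krötzsch, 2013].

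**Theorem 12.** *Let $\mathcal T$ be an $\mathcal{ALCI}$ TBox and $\Omega$ a finite signature. Inconsistency of non-empty $\Omega$-ABoxes $\mathcal A$ with $\mathcal T$ is definable in Datalog iff it coincides with unsatisfiability of $(\mathcal T',\{\Box_*\mathcal A\})$ for some $\mathbb S_{\mathcal{EL}}$ TBox $\mathcal T'$ with inverse roles.*

*Proof.* The "if" direction follows from Theorem 7, after compiling the program's own constants into its predicate names.

For the converse, let $X_b$ mean that the value $b\in\mathfrak B$ is excluded. Let $A$ range over the concept names of $\Omega$, and $R$ over its role names and their inverses. Take the axioms

$$\begin{gathered}
A\sqsubseteq X_b\quad(b\notin A^{\mathfrak B}),\qquad\exists R.\big(\sqcap_{(b,c)\in R^{\mathfrak B}}X_c\big)\sqsubseteq X_b,\\
\sqcap_bX_b\sqsubseteq F,\qquad\exists R.F\sqsubseteq F,\\
\top\sqsubseteq\Diamond_*\big(M_b\sqcap(\sqcap_{c\neq b}X_c)\big),\qquad M_b\sqcap F\sqsubseteq\Box_*X_b,\qquad\sqcap_b\Box_*X_b\sqsubseteq\bot.
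\end{gathered}$$

Suppose $\mathcal A$ does not map to $\mathfrak B$. Then singleton arc consistency rejects one of its connected components. By induction, each removal of $b$ at $x$ forces $\Box_*X_b(x)$. Indeed, in the precisification provided for $x$ and $b$, the first line simulates arc consistency and the second carries its failure to $x$. The last axiom then excludes all models.

Suppose instead that $g$ maps $\mathcal A$ to $\mathfrak B$. Expand $\mathcal A$ in two ways, giving two precisifications. In the first, $M_b=g^{-1}(b)$, $X_b$ is its complement, and $F$ is empty. In the second, $M_b$ is the complement of $g^{-1}(b)$, while $F$ and all $X_b$ are universal. This is a model. ∎

## 5 Undecidable Extensions

Both reductions in this section use Kripke's [1962] observation that $\Diamond(A(x)\wedge B(y))$ can act as a binary relation.

### Disjunction

**Theorem 13.** *There are a fixed $\mathbb S_{\mathcal{EL}}$ TBox and a fixed query for which entailment, with the dataset as input, becomes undecidable after adding either the axiom $\top\sqsubseteq A_0\sqcup A_1$ or the constraint $\sigma(s_0)\cup\sigma(s_1)=\Pi$.*

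*Proof.* Fix a tile set, with compatibility relations $H$ and $V$, for which it is undecidable whether a given word $c_0\dots c_m$ begins the bottom row of a tiling of $\mathbb N^2$. The usual encoding of a universal Turing machine provides one [Börger et al., 1997]. Fix a surjection $\bar b\mapsto c(\bar b)$ from $\{0,1\}^h$ onto the tiles. The TBox consists of

$$\begin{gathered}
\top\sqsubseteq\exists R.\top\sqcap\Diamond_*M\sqcap\exists S_1.\top\sqcap\dots\sqcap\exists S_h.\top,\\
\exists S_1.A_{b_1}\sqcap\dots\sqcap\exists S_h.A_{b_h}\sqsubseteq T_{c(\bar b)},\qquad\Diamond_{s_0}M\sqsubseteq A_0,\qquad\Diamond_{s_1}M\sqsubseteq A_1.
\end{gathered}$$

Either addition forces every element to carry a tile in every precisification. The dataset consists of $\Box_*\{R(a_i,a_{i+1})\mid i<m\}$ and $\Diamond_*\{M(a_0),T_{c_0}(a_0),\dots,T_{c_m}(a_m)\}$. The query is the disjunction of

$$\exists x,x'\,\big(\Diamond_*R(x,x')\wedge\Diamond_*(T_c(x)\wedge T_d(x'))\big)$$

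for all $(c,d)\notin H$, and of

$$\exists x,y,y'\,\big(\Diamond_*R(y,y')\wedge\Diamond_*(M(y)\wedge T_c(x))\wedge\Diamond_*(M(y')\wedge T_d(x))\big)$$

for all $(c,d)\notin V$.

In a countermodel, extend $a_0,\dots,a_m$ to an infinite sequence $x_0,x_1,\dots$ with $\Diamond_*R(x_i,x_{i+1})$. Choose $\pi_j$ satisfying $M(x_j)$, where $\pi_0$ witnesses the diamond assertion. Place at $(i,j)$ a tile of $x_i$ in $\pi_j$, taking the prescribed one where there is one. As the query is false, this is a tiling.

Conversely, given a tiling, let $\Delta=\Pi=\mathbb N$, let $a_i=i$, and let $R$ be the successor relation. In precisification $j$, let $M=\{j\}$, let the $T_c$ describe row $j$, and let $S_1,\dots,S_h$ send $i$ to the bits of a code of tile $(i,j)$. Put $A_0=\sigma(s_0)=\{0\}$ and $A_1=\sigma(s_1)=\mathbb N\setminus\{0\}$. This countermodel satisfies both additions. ∎

In particular, cross-standpoint query entailment is undecidable for the monodic standpoint extensions of $\mathcal{ALC}$ and $\mathcal{SHIQ}$, although their satisfiability problems are decidable.

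### Unguarded Bodies and Role Chains

Without modalities, it suffices to guard the variables that a body shares with its head [Baget et al., 2011]. With standpoints it does not, and the role chains of OWL 2 EL fail for the same reason. We reduce from intersection of context-free languages, as Rosati [2007] did for queries with unrestricted role chains.

**Theorem 14.** *Satisfiability is undecidable for $\mathbb S_{\mathcal{EL}}$ with rigid roles, extended by either of the following:*

1. *rules with a single unary atom as head and an unguarded body built from atoms, $\wedge$ and $\Diamond_*$;*
2. *concepts $\exists J.\mathsf{Self}$ and role inclusions with chains, subject to the regularity and simplicity conditions of OWL 2.*

*Proof.* Take two grammars in Chomsky normal form that do not generate the empty word. Let them have disjoint nonterminals and start symbols $X_1$ and $X_2$. Use a rigid role $R_a$ for each terminal $a$, and the axioms

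$$\top\sqsubseteq\exists R_a.\top\sqcap\Diamond_*M,\qquad A_{X_1}\sqcap A_{X_2}\sqsubseteq\bot.$$

For each production $X\to a$, add $\exists R_a.M\sqsubseteq A_X$. For each production $X\to YZ$, add

$$\Diamond_*(A_Y(x)\wedge M(z))\wedge A_Z(z)\to A_X(x).\tag{$\dagger$}$$

Consider a model and a path from $x$ to $y$ that spells a word of $L(X)$. By induction on derivations, $A_X(x)$ holds wherever $M(y)$ does. Every word is spelt by some path, so $L(X_1)\cap L(X_2)=\emptyset$.

Conversely, suppose the intersection is empty. Take all words as both elements and precisifications, and let $R_a$ append $a$. In precisification $y$, put $M=\{y\}$ and $A_X=\{x\mid y\in xL(X)\}$. This is a model, which proves (1).

For (2), use further rigid roles $T_Y$ and replace $(\dagger)$ by

$$\begin{gathered}
R_a\sqsubseteq U,\qquad U\circ U\sqsubseteq U,\qquad J_Y\circ U\circ J\sqsubseteq T_Y,\\
M\sqsubseteq\exists J.\mathsf{Self},\qquad A_Y\sqsubseteq\exists J_Y.\mathsf{Self},\qquad\exists T_Y.A_Z\sqsubseteq A_X.
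\end{gathered}$$

The role inclusions are regular, and $J$ and the $J_Y$ are simple. These axioms imply $(\dagger)$ whenever a non-empty path leads from $x$ to $z$, which is all that the induction uses. To extend the model above, let $U$ be the proper prefix relation, let $J$ and $J_Y$ be the identities on $M$ and $A_Y$, and let $T_Y=\{(x,z)\mid z\in xL(Y)\}$. ∎

## 6 Conclusion and Future Work

We have shown that guarded Horn ontologies need no monodicity restriction, either in their axioms or in the positive queries posed to them. Rigid roles, nominals and empty standpoints are compatible with polynomial data complexity, even together and with relations of any arity. For Standpoint $\mathcal{EL}$ itself, every fixed query is tractable in the size of the entire knowledge base. A single disjunctive axiom, in contrast, makes query entailment undecidable.

Several questions remain. We have not determined the combined complexity of querying $\mathbb S_{\mathcal{EL}}$ with rigid roles alone or with nominals alone. Entailment over finite structures and queries with path expressions would need additional arguments. Finally, the programs of Theorem 7 can be very large, so an implementation should generate profiles on demand.

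## References

- A. Artale, C. Hampson, R. Kontchakov, A. Mazzullo, F. Wolter. Decidability in first-order modal logic with non-rigid constants and definite descriptions. arXiv:2509.08165, 2025.
- A. Artale, C. Lutz, D. Toman. A description logic of change. *IJCAI*, 2007.
- J.-F. Baget, M. Leclère, M.-L. Mugnier, E. Salvat. On rules with existential variables: Walking the decidability line. *Artificial Intelligence* 175, 2011.
- M. Bienvenu, B. ten Cate, C. Lutz, F. Wolter. Ontology-based data access: A study through disjunctive Datalog, CSP, and MMSNP. *ACM Transactions on Database Systems* 39(4), 2014.
- E. Börger, E. Grädel, Y. Gurevich. *The Classical Decision Problem*. Springer, 1997.
- P. Bourhis, M. Morak, A. Pieris. Making cross products and guarded ontology languages compatible. *IJCAI*, 2017.
- A. Calì, G. Gottlob, M. Kifer. Taming the infinite chase: Query answering under expressive relational constraints. *JAIR* 48, 2013.
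- D. Calvanese, G. De Giacomo, D. Lembo, M. Lenzerini, R. Rosati. Data complexity of query answering in description logics. *Artificial Intelligence* 195, 2013.
- A. Chandra, D. Kozen, L. Stockmeyer. Alternation. *Journal of the ACM* 28(1), 1981.
- L. Gómez Álvarez, S. Rudolph. Standpoint logic: Multi-perspective knowledge representation. *FOIS*, 2021.
- L. Gómez Álvarez, S. Rudolph. Reasoning in SHIQ with axiom- and concept-level standpoint modalities. *KR*, 2024.
- L. Gómez Álvarez, S. Rudolph. Putting perspective into OWL [sic]: Complexity-neutral standpoint reasoning for ontology languages via monodic S5 over counting two-variable first-order logic. arXiv:2508.00653, 2025.
- L. Gómez Álvarez, S. Rudolph, H. Strass. How to agree to disagree: Managing ontological perspectives using standpoint logic. *ISWC*, 2022.
- L. Gómez Álvarez, S. Rudolph, H. Strass. Tractable diversity: Scalable multiperspective ontology management via Standpoint EL. *IJCAI*, 2023a. arXiv:2302.13187.
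- L. Gómez Álvarez, S. Rudolph, H. Strass. Pushing the boundaries of tractable multiperspective reasoning: A deduction calculus for Standpoint EL+. *KR*, 2023b. arXiv:2304.14323.
- G. Gottlob, S. Rudolph, M. Šimkus. Expressiveness of guarded existential rule languages. *PODS*, 2014.
- V. Gutiérrez-Basulto, J. C. Jung, C. Lutz, L. Schröder. A closer look at the probabilistic description logic Prob-EL. *AAAI*, 2011.
- M. Kozik. Weak consistency notions for all the CSPs of bounded width. *LICS*, 2016. arXiv:1605.00565.
- S. Kripke. The undecidability of monadic modal quantification theory. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik* 8, 1962.
- R. Rosati. On conjunctive query answering in EL. *Description Logics Workshop*, 2007.
- S. Rudolph, M. Krötzsch. Flag & check: Data access with monadically defined queries. *PODS*, 2013.
- R. Smullyan. *What Is the Name of This Book?* Prentice-Hall, 1978.
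- F. Wolter, M. Zakharyaschev. Decidable fragments of first-order modal logics. *Journal of Symbolic Logic* 66(3), 2001.
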